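# Nearly Tight Performance Bounds on the Greedy Policies of Tabular Q-Learning with a Constant Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that tabular Q-learning is run for a finite time on a discounted Markov decision problem with rewards in $[0,1]$, and that the greedy policy of its final table is used for control. Let $H=1/(1-\gamma)$ and $0<\varepsilon\le1$. Up to logarithmic factors, $H^4/\varepsilon^2$ samples per state-action pair are known to make the table $\varepsilon$-accurate. The usual conversion from values to policies then calls for $H^6/\varepsilon^2$ samples to make the policy $\varepsilon$-optimal. We show that, for synchronous Q-learning with a constant step size, the worst-case requirement is $H^5/\varepsilon^2$, up to logarithmic factors.

For the upper bound, we prove that sample backups with a sufficiently small constant step size $\eta$ drive the maximum norm of the Bellman residual down to $\widetilde O(H\sqrt\eta)$. This also gives upper bounds for independent episodes and for a single trajectory of a fixed ergodic behavior policy. The lower bound holds for synchronous sampling on three-state problems with a zero initial table. It extends to the usual decreasing step sizes and to averages of constant-step iterates. For arbitrary deterministic step sizes we prove the weaker lower bound $H^4/\varepsilon^2$.

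## 1 Introduction

This paper asks how good the policy is that Q-learning (Watkins & Dayan, 1992) delivers after a given number of samples. Williams and Baird (1993) proved that a greedy policy loses at most $2H$ times the maximum norm of the Bellman residual. They argued that this residual, rather than the distance to the optimal value function, is the natural measure of what training achieves. They left open whether its maximum norm can be minimized with sample backups, and asked for a theory covering temporal difference methods as they are actually run. We provide such a theory for tabular Q-learning.

Finite-sample analyses of Q-learning have mostly measured the distance to $Q^*$ (Even-Dar & Mansour, 2003; Wainwright, 2019; Peng, 2026). Li, Cai, Chen, Wei, and Chi (2024) showed that, with standard step sizes, reaching distance $\varepsilon\le1$ takes $H^4/\varepsilon^2$ samples per pair, up to logarithms. Combining this with the bound of Singh and Yee (1994) gives $H^6/\varepsilon^2$ for an $\varepsilon$-optimal policy. This is the best earlier worst-case guarantee we know for the greedy policy of Q-learning.

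Other algorithms attain the minimax order $H^3/\varepsilon^2$ (Azar, Munos, & Kappen, 2013; Sidford et al., 2018; see also Zurek & Chen, 2026). Residual bounds are known for stochastic iterations of general nonexpansive maps, at slower rates (Bravo & Cominetti, 2024), and for methods that add anchoring and variance reduction (Lee, Bravo, & Cominetti, 2025). Our concern is the unmodified algorithm.

We derive two sets of results. Section 3 shows that a small constant step size $\eta$ yields a residual of $\widetilde O(H\sqrt\eta)$ after $\widetilde O(H/\eta)$ updates of each pair. The data may come from independent episodes or from one trajectory of a fixed ergodic behavior policy. At the step sizes of interest, this residual is smaller by a factor $\sqrt H$ than the worst-case distance to $Q^*$. The reason is that the table stays close to its own expectation, while the expected residual becomes negligible even though the expectation is biased. The proof of the residual bound never uses $Q^*$.

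Section 4 shows that, for synchronous sampling, both the residual bound and the resulting performance bound are attained up to logarithms. Constant-step Q-learning therefore needs a factor $H$ more samples for its policy than for its values, and a factor $H$ fewer than the indirect argument suggests.

## 2 Markov Decision Problem and Q-Learning

Let $X$ and $A$ be finite sets of states and actions, let $Z=X\times A$, and let $n=|Z|$. A pair $z\in Z$ produces a random reward $r\in[0,1]$ and a random successor state $y$. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

For a table $Q:Z\to\mathbb R$, define

$$V_Q(x)=\max_aQ(x,a),\qquad BQ(z)=E\{r+\gamma V_Q(y)\mid z\},\qquad \rho(Q)=\|BQ-Q\|,$$

where $\|\cdot\|$ is the maximum norm. The map $Q\mapsto BQ-Q$ is 2-Lipschitz in this norm.

The *loss* of a policy $\pi$ is $\max_x[V^*(x)-V^\pi(x)]$, where $V^\pi$ is its discounted return and $V^*$ is the optimal return. We use the following result.

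**Proposition 2.1** (Williams & Baird, 1993, Theorem 4.1). *Every policy that is greedy for $Q$ has loss at most $2H\rho(Q)$.* □

A *step* of Q-learning selects a set $S\subseteq Z$ and draws a reward and successor $(r(z),y(z))$ for each $z\in S$. Given the past and $S$, each draw has the distribution prescribed by the environment. Draws for different pairs may be dependent. The table $Q$ is then replaced by $Q+\eta d$, where $\eta\in(0,1]$ and

$$d(z)=\begin{cases}r(z)+\gamma V_Q(y(z))-Q(z),&z\in S,\\0,&z\notin S.\end{cases}$$

The initial table has entries in $[0,H]$. Every later table then has entries in $[0,H]$, so $\|d\|\le H$ and $\rho(Q)\le H$.

Steps are grouped into finite nonempty *episodes*, and $Q_t$ denotes the table after episode $t$. For $\mu\in(0,1]$, we call the sampling *$(k,\mu)$-regular* if:

- the selections and draws do not depend on the table;
- the episodes are independent and identically distributed;
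- in each episode, each pair is selected at most $k$ times, and at least $\mu$ times in expectation.

In *synchronous* Q-learning an episode is one step with $S=Z$, so $k=\mu=1$. If each episode consists of one pair drawn from a fixed distribution of full support, then $k=1$ and $\mu$ is the smallest probability. Single trajectories are treated in Section 3.5.

Below, $C$ and $c$ denote positive absolute constants whose values may change between occurrences. For a real random variable $Y$, we write $\|Y\|_p=(E|Y|^p)^{1/p}$. Inequalities and functions of vectors are taken entrywise.

## 3 Results For Constant Step Sizes

In this section we bound the residual of the table and then the loss of its greedy policy.

### 3.1 Some Basic Definitions

Assume $(k,\mu)$-regular sampling and a deterministic initial table. Fix $\delta\in(0,1)$ and put

$$L=\log\frac{8nH}{\eta\mu\delta},\qquad T_0=\Big\lceil\frac{16}{\eta\mu}\Big\rceil\,\lceil4HL\rceil .$$

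We assume that

$$k^2HL\eta\le1. \tag{1}$$

Then $L>2$, $k\eta\le1/2$, $T_0\le85HL/(\eta\mu)$, and $\log T_0\le4L$.

Fix a number $T$ of episodes and number their steps $i=1,\dots,I$. Let $S_i$, $y_i$, and $d_i$ belong to step $i$, and let $Q^i$ be the table after that step. For episode $t$, define

$$\Delta_t=\sum_i d_i,\qquad s_t=\sum_i d_i^2,\qquad N_t=\sum_i\mathbf 1_{S_i},$$

where the sums run over the steps of that episode. Thus $Q_t=Q_{t-1}+\eta\Delta_t$. We write $E_{t-1}$ for expectation given the first $t-1$ episodes.

Let $\pi_{i-1}$ be greedy for $Q^{i-1}$. Define a nonnegative matrix $J_i$ by

$$(J_if)(z)=\begin{cases}(1-\eta)f(z)+\eta\gamma f\big(y_i(z),\pi_{i-1}(y_i(z))\big),&z\in S_i,\\ f(z),&z\notin S_i.\end{cases}$$

Fix a pair $z_0$. Let the row vector $g^I$ be the indicator of $z_0$, and put $g^{i-1}=g^iJ_i$. Each $g^i$ is nonnegative, with entries summing to at most 1. Write $g_t$ for $g^i$ when $i$ is the last step of episode $t$.

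### 3.2 Some Preliminary Observations

The vector $g_t$ measures the influence of the table $Q_t$ on the final entry $Q_T(z_0)$.

**Lemma 3.1** *Replace $Q_t$ by any table $Q'$, keep the data of the later episodes, and let $Q'_T$ be the resulting final table. Then*

$$Q_T(z_0)-Q'_T(z_0)\le g_t\cdot(Q_t-Q').$$

**Proof.** In the altered run, the maximum over actions at step $i$ is at least the value of the action chosen by $\pi_{i-1}$. Hence $Q^i-Q'^{\,i}\le J_i(Q^{i-1}-Q'^{\,i-1})$. Since the matrices are nonnegative, these inequalities can be iterated. □

The next lemma holds for every realization of the data. Its first part says that the squared temporal difference errors, weighted by their influence, have a bounded sum. It is a samplewise counterpart of the law of total variance for returns (Sobel, 1982; Azar et al., 2013). Its third part handles the dependence of the weights $g_t$ on the whole run.

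For vectors $u_1,\dots,u_T$, define

$$\Gamma(u)=\max\Big\{0,\ \max_{z\in Z}\ \max_{1\le t'\le t\le T}\ \sum_{j=t'}^tu_j(z)\Big\}.$$

**Lemma 3.2** *On every run, and for any vectors $u_1,\dots,u_T$,*

$$\text{(a)}\ \ \sum_tg_t\cdot s_t\le\frac{4H^2}{\eta},\qquad \text{(b)}\ \ \sum_tg_t\cdot N_t\le\frac{2H}{\eta},\qquad \text{(c)}\ \ \sum_tg_t\cdot u_t\le H\,\Gamma(u).$$

**Proof.** Let $K_i$ be the diagonal matrix with entries $1-\eta$ on $S_i$ and 1 elsewhere. Then $J_i-K_i$ is nonnegative, with row sums $\eta\gamma\mathbf 1_{S_i}$. In particular, if step $i$ belongs to episode $t$,

$$g^i\ge(1-\eta)^kg_t\ge g_t/2. \tag{2}$$

Also, for any vectors $f_0,\dots,f_I$, telescoping gives

$$\sum_{i=1}^Ig^i\cdot(f_i-J_if_{i-1})=f_I(z_0)-g^0\cdot f_0. \tag{3}$$

To prove (a), let $\phi(q)=2Hq-q^2$. On $[0,H]$ this function is increasing and concave, with $\phi(0)=0$ and $\phi(H)=H^2$. Therefore $\phi(r+\gamma v)\ge\gamma\phi(v)$ for $r\in[0,1]$ and $v\in[0,H]$. Moreover,

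$$\phi\big((1-\eta)q+\eta q'\big)=(1-\eta)\phi(q)+\eta\phi(q')+\eta(1-\eta)(q'-q)^2.$$

Applying these two facts to each updated entry gives

$$\phi(Q^i)\ge J_i\,\phi(Q^{i-1})+\eta(1-\eta)d_i^2.$$

By (3), $\sum_ig^i\cdot d_i^2\le H^2/(\eta(1-\eta))\le2H^2/\eta$. Now use (2).

To prove (b), note that $\mathbf 1-J_i\mathbf 1=(\eta/H)\mathbf 1_{S_i}$. By (3),

$$\sum_ig^i\cdot\mathbf 1_{S_i}\le H/\eta, \tag{4}$$

and again (2) applies.

To prove (c), let $u^i=u_t$ if $i$ is the last step of episode $t$, and let $u^i=0$ otherwise. Define $f_0=0$ and $f_i=K_if_{i-1}+u^i$. Then $f_i(z)=\sum_{j\le i}w_ju^j(z)$ for weights $0\le w_1\le\dots\le w_i=1$. With $w_0=0$, summation by parts gives

$$f_i(z)=\sum_{j\le i}(w_j-w_{j-1})\sum_{l=j}^iu^l(z)\le\Gamma(u).$$

Consequently

$$u^i=f_i-J_if_{i-1}+(J_i-K_i)f_{i-1}\le f_i-J_if_{i-1}+\eta\gamma\,\Gamma(u)\mathbf 1_{S_i}.$$

By (3) and (4), $\sum_tg_t\cdot u_t\le(1+\gamma H)\Gamma(u)=H\Gamma(u)$. □

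**Lemma 3.3** *Let $a_t,b_t\in[0,M]^Z$ be determined by the first $t$ episodes, and suppose that $E_{t-1}a_t\le E_{t-1}b_t$. Then, for $p\ge1$,*

$$\|\Gamma(a-2b)\|_p\le8M\big(\log(nT^2)+p\big).$$

**Proof.** Fix $z$, and write $\alpha=a_t(z)/M$, $\beta=b_t(z)/M$, and $w=(\alpha-2\beta)/8$. Since $e^w\le1+w+w^2$ and $w^2\le(\alpha+4\beta)/64$,

$$E_{t-1}e^w\le1+\Big(-\frac18+\frac5{64}\Big)E_{t-1}\beta\le1.$$

Markov's inequality and a union bound over pairs and intervals give

$$\Pr\{\Gamma(a-2b)>8M\lambda\}\le nT^2e^{-\lambda}.$$

The result follows because a standard exponential variable has $p$-norm at most $p$. □

### 3.3 The Table and Its Expectation

We state without proof a moment form of the Efron–Stein inequality.

**Lemma 3.4** (Boucheron, Bousquet, Lugosi, & Massart, 2005, Theorems 2 and 4). *Let $F$ be a bounded function of independent random elements $\omega_1,\dots,\omega_T$. Let $F^{(t)}$ be obtained by replacing $\omega_t$ with an independent copy, and put*

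$$\Psi=\sum_tE\{(F-F^{(t)})_+^2\mid\omega_1,\dots,\omega_T\}.$$

*If $F-F^{(t)}\le m$ for every $t$, where $m$ is a constant, then for $p\ge2$,*

$$\|F-EF\|_p\le C\big(\sqrt p\,\|\sqrt\Psi\|_p+pm\big).\qquad\square$$

We apply this by resampling one episode and bounding the effect along the greedy choices of the original run. The same device is familiar from first-passage percolation (Kesten, 1993).

**Proposition 3.1** *Let $T=T_0$, $Y=\|Q_T-EQ_T\|$, and $R=\max_{0\le t<T}\rho(Q_t)$. Then*

$$\|Y\|_L\le C\sqrt{\eta L}\,\min\big\{\sqrt k\,H,\ \ H+\sqrt{kH}\,\|R\|_L\big\}.$$

**Proof.** Take $F=Q_T(z_0)$, regarded as a function of the episodes. Resampling episode $t$ changes $\Delta_t$ to some $\Delta'_t$. By Lemma 3.1,

$$F-F^{(t)}\le\eta\,g_t\cdot(\Delta_t-\Delta'_t)\le2k\eta H.$$

Given the original run, $(\Delta'_t)^2$ has expectation $E_{t-1}\Delta_t^2$. Since the entries of $g_t$ sum to at most 1, the Cauchy–Schwarz inequality yields

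$$\Psi\le2\eta^2\sum_tg_t\cdot a_t,\qquad a_t=\Delta_t^2+E_{t-1}\Delta_t^2.$$

We claim that $E_{t-1}a_t\le E_{t-1}b_t$ for each of the two choices

$$b_t=2ks_t,\qquad\qquad b_t=4s_t+4k\big(\rho(Q_{t-1})+2k\eta H\big)^2N_t.$$

For the first choice this follows from $\Delta_t^2\le ks_t$.

For the second, fix $z$. At each step selecting $z$, write $d_i(z)=e_i+\xi_i$, where $e_i=(BQ^{i-1}-Q^{i-1})(z)$. The $\xi_i$ are martingale differences, so

$$E_{t-1}\Big(\sum\xi_i\Big)^2=E_{t-1}\sum\xi_i^2\le E_{t-1}s_t(z).$$

The table moves by at most $k\eta H$ during an episode, so $|e_i|\le\rho(Q_{t-1})+2k\eta H$. The claim now follows from $\Delta_t(z)^2\le2(\sum\xi_i)^2+2k\sum e_i^2$.

With either choice, the entries of $a_t$ and $b_t$ are at most $20k^2H^2$. Lemma 3.2(c) gives

$$\Psi\le4\eta^2\sum_tg_t\cdot b_t+2\eta^2H\,\Gamma(a-2b).$$

By Lemma 3.3 and (1), the last term has $L$-norm at most $C\eta^2k^2H^3L\le C\eta H^2$. By Lemma 3.2(a) and (b), the first term is at most

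$$32k\eta H^2\qquad\text{or}\qquad64\eta H^2+32\eta kH(R+2k\eta H)^2$$

for the two choices, respectively.

Condition (1) also gives $\eta kH(k\eta H)^2\le\eta H^2$ and $Lk\eta H\le H\sqrt{\eta L}$. Lemma 3.4 with $p=L$ therefore proves the stated bound for the single entry $z_0$. Taking the maximum over the $n$ entries costs a factor $n^{1/L}\le e$. □

Next we show that the expected residual is small. The argument treats the constant-step iterates as a Markov chain that forgets its starting point, a viewpoint used for Q-learning by Zhang, Huo, Chen, and Xie (2024).

**Proposition 3.2** *For $T=T_0$, we have $\|E(BQ_T-Q_T)\|\le3k\eta H$.*

**Proof.** Consider two runs that use the same data. Their distance never increases. If it equals $a$ at some time, then after $j$ further updates of $z$ their entries at $z$ differ by at most

$$\gamma a+(1-\gamma)(1-\eta)^ja.$$

Once every pair has received at least $1/\eta$ updates, the distance is therefore at most $(1-1/(2H))a$.

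In a block of $\lceil16/(\eta\mu)\rceil$ episodes, the number of updates of $z$ is a sum of independent variables in $[0,k]$ with mean at least $16/\eta$. By the Chernoff bound, it is less than $1/\eta$ with probability at most $e^{-2/(k\eta)}\le e^{-L}\le1/(2n)$. Each block thus multiplies the expected distance by at most $1-1/(4H)$, and $T_0$ episodes multiply it by at most $e^{-L}$.

Apply this to the runs that start from $Q_1$ and from $Q_0$ and use episodes $2,\dots,T+1$. Their initial distance is at most $k\eta H$. The first ends at $Q_{T+1}$, and the second ends at a table distributed as $Q_T$. Hence

$$\|EQ_{T+1}-EQ_T\|\le k\eta He^{-L}.$$

Let $\mu(z)\ge\mu$ be the expected number of selections of $z$ in an episode. Since the residual changes by at most $2k\eta H$ during an episode,

$$\big|E\Delta_{T+1}(z)-\mu(z)E(BQ_T-Q_T)(z)\big|\le2k\eta H\,\mu(z).$$

It follows that

$$\|E(BQ_T-Q_T)\|\le kHe^{-L}/\mu+2k\eta H\le3k\eta H.\qquad\square$$

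### 3.4 Derivation of Performance Bounds

We now combine the two propositions. The proof first gives a bound with an extra factor $\sqrt k$, and then uses that bound to remove the factor.

**Theorem 3.1** *Run Q-learning with $(k,\mu)$-regular sampling, an initial table in $[0,H]^Z$, and a constant step size satisfying (1). For each $T\ge170HL/(\eta\mu)$, with probability at least $1-\delta$,*

$$\|BQ_T-Q_T\|\le CH\sqrt{\eta L}.$$

*On this event, every greedy policy for $Q_T$ has loss at most $2CH^2\sqrt{\eta L}$.*

**Proof.** With $Y$ as in Proposition 3.1, the Lipschitz property of the residual and Proposition 3.2 give

$$\rho(Q_{T_0})\le3k\eta H+2Y+2EY. \tag{5}$$

By (1), $k\eta H\le H\sqrt\eta$. Both propositions hold for every initial table in $[0,H]^Z$. For any $t\ge T_0$, we may therefore condition on the first $t-T_0$ episodes and use (5) with the first bound in Proposition 3.1. This gives

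$$\|\rho(Q_t)\|_L\le CH\sqrt{k\eta L}.$$

Now let $T$ be as in the theorem, so that $T\ge2T_0$, and put $R=\max_{T-T_0\le t<T}\rho(Q_t)$. Since $T_0^{1/L}\le e^4$, we have $\|R\|_L\le CH\sqrt{k\eta L}$.

Condition on the first $T-T_0$ episodes, use (5) with the second bound in Proposition 3.1, and take $L$-norms over the conditioning. Then

$$\|\rho(Q_T)\|_L\le C\sqrt{\eta L}\,\big(H+\sqrt{kH}\,\|R\|_L\big)\le CH\sqrt{\eta L}\,\big(1+\sqrt{k^2HL\eta}\big).$$

The last factor is at most 2 by (1). By Markov's inequality, $\rho(Q_T)$ exceeds $e$ times its $L$-norm with probability at most $e^{-L}\le\delta$. The bound on the loss follows from Proposition 2.1. □

**Corollary 3.1** *Assume $(k,\mu)$-regular sampling and an initial table in $[0,H]^Z$. Let $0<\varepsilon\le H$ and $\ell=\log(3nkH^2/(\mu\varepsilon\delta))$. There are absolute constants $c,C$ such that, if*

$$\eta=\frac c\ell\min\Big\{\frac{\varepsilon^2}{H^4},\frac1{k^2H}\Big\}\qquad\text{and}\qquad T\ge\frac{C\ell^2}{\mu}\Big(\frac{H^5}{\varepsilon^2}+k^2H^2\Big),$$

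*then every greedy policy for $Q_T$ has loss at most $\varepsilon$ with probability at least $1-\delta$. In particular, $O(H^5\ell^2/\varepsilon^2)$ samples per pair suffice for synchronous Q-learning.*

**Proof.** For this step size and $c\le1$, we have $L\le(5+\log(1/c))\ell$. Since $c(5+\log(1/c))$ tends to zero with $c$, a small enough $c$ ensures (1) and makes the loss bound of Theorem 3.1 at most $\varepsilon$. A large enough $C$ then ensures $T\ge170HL/(\eta\mu)$. When $k=1$, the term $H^2$ is at most $H^5/\varepsilon^2$. □

### 3.5 A Single Trajectory

Suppose now that the learner follows a fixed stationary behavior policy and updates the visited pair at each time. Assume that the resulting chain on $Z$ is irreducible and aperiodic. Let $P$ be its transition matrix, $\nu$ its stationary distribution, and $\nu_{\min}=\min_z\nu(z)$. Let $t_{\rm mix}\ge1$ be its mixing time to total variation distance $1/4$.

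We use three standard facts. Writing $\tau_z$ for the hitting time of $z$, the first two are (Aldous & Fill, 2002, Chapter 2)

$$\nu(z)E_{z'}\tau_z=\sum_{t\ge0}\big(P^t(z,z)-P^t(z',z)\big)\le2t_{\rm mix} \tag{6}$$

and, for $z\ne z'$,

$$\Pr{}_z\{\text{hit }z'\text{ before returning to }z\}=\frac1{\nu(z)\,(E_z\tau_{z'}+E_{z'}\tau_z)}. \tag{7}$$

The inequality in (6) holds because term $t$ is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$.

The third fact concerns visit counts. If $T\ge Ct_{\rm mix}\log(4n/\delta)/\nu_{\min}$, then from any start, with probability at least $1-\delta$, every $z$ is visited at least $\nu(z)T/2$ times in $T$ steps (Li, Wei, Chi, Gu, & Chen, 2022).

**Corollary 3.2** *In this setting, let the initial table lie in $[0,H]^Z$, let $0<\varepsilon\le H$, and put $\ell=\log(3H^2t_{\rm mix}/(\nu_{\min}\varepsilon\delta))$. There are absolute constants $c,C$ such that, if*

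$$\eta=c\min\Big\{\frac{\varepsilon^2}{H^4\ell},\frac1{Ht_{\rm mix}^2\ell^3}\Big\}\qquad\text{and}\qquad T\ge\frac C{\nu_{\min}}\Big(\frac{H^5\ell^2}{\varepsilon^2}+H^2t_{\rm mix}^2\ell^4\Big),$$

*then every policy greedy for the table after $T$ transitions has loss at most $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $T_1=\lceil H\ell/(c\eta\nu_{\min})\rceil$. Once $c$ is fixed, we choose $C$ so that $T\ge T_1$. By the Markov property at time $T-T_1$, it suffices to treat $T=T_1$ from an arbitrary pair and table.

Let $z_*$ maximize $\nu$, and cut the trajectory at its visits to $z_*$. After the initial segment, the pieces are independent, identically distributed episodes. An episode visits $z$ on average $\nu(z)/\nu(z_*)$ times. Given that $z$ is visited, the number of visits is geometric. By (6), (7), and the choice of $z_*$, its success probability is at least $1/(4t_{\rm mix})$.

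Let $k=\lceil4t_{\rm mix}\log(3nT_1/\delta)\rceil$, and consider the algorithm that skips every update of a pair after its $k$th in an episode. With probability at least $1-\delta/3$, nothing is skipped in the first $T_1$ episodes. Skipping retains at least half of each expected count. The modified sampling is therefore $(k,\mu)$-regular with $\mu=\nu_{\min}/(2\nu(z_*))$.

We apply Theorem 3.1 with $\delta/(3T_1)$ in place of $\delta$. Both $L$ and $k/t_{\rm mix}$ are $O(\ell\log(1/c))$, so (1) holds for small $c$. By the third fact, with probability at least $1-\delta/3$ the number of completed episodes is at least $\nu(z_*)T_1/2-1$. For small $c$ this exceeds $170HL/(\eta\mu)$.

There are at most $T_1$ possible values of that number. A union bound shows that, with total probability at least $1-\delta$, the residual after the last completed episode is $O(H\sqrt{\eta L})$ and no update has been skipped. The unfinished episode adds at most $2k\eta H\le2H\sqrt\eta$. By Proposition 2.1 the loss is $O(\varepsilon\sqrt{c\log(1/c)})$, which is at most $\varepsilon$ for small $c$. □

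## 4 Results Showing Tightness

In this section Q-learning is synchronous and starts from $Q_0=0$. The step sizes $\eta_1,\dots,\eta_T\in(0,1]$ are arbitrary but deterministic. We assume $H\ge20$.

### 4.1 Some Basic Definitions

For a sequence $f=(f_0,f_1,\dots)$, define $\Lambda f$ by

$$(\Lambda f)_0=0,\qquad(\Lambda f)_t=(1-\eta_t)(\Lambda f)_{t-1}+\eta_tf_{t-1}.$$

The operator $\Lambda$ is linear and preserves order, and $0<(\Lambda1)_t\le1$ for $t\ge1$.

Let $U_t$ be the table entry at an absorbing state that pays reward 1. Then $U=\Lambda(1+\gamma U)$, and

$$U_t=H\Big(1-\prod_{u\le t}\big(1-\eta_u/H\big)\Big). \tag{8}$$

Finally, put

$$\bar s=\sum_{t=1}^T\eta_t,\qquad\mathcal I=\Big\{1\le t\le T:\ \sum_{t<u\le T}\eta_u\le\frac14\Big\},\qquad\kappa^2=\sum_{t\in\mathcal I}\eta_t^2.$$

If $\bar s>1/4$, then $\sum_{t\in\mathcal I}\eta_t>1/4$.

### 4.2 Two Examples

The first example shows that the step sizes must have a large sum.

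**Lemma 4.1** *If $\bar s<H/4$, there is a deterministic problem with three states and two actions on which the greedy policy has loss greater than 1. This holds for each of $Q_1,\dots,Q_T$ and for any average of them.*

**Proof.** At state $x$, action 1 pays 0 and leads to an absorbing state that pays 1. Action 2 pays 1 and leads to an absorbing state that pays $1-4/H$. Choosing action 2 loses $4\gamma-1>1$.

By (8), $U_t\le\bar s<H/4$. Hence $Q(x,2)-Q(x,1)=\Lambda(1-4\gamma U/H)$ is positive at all times $1,\dots,T$. □

The second example shows that the last step sizes must be small. Its shape, a choice between waiting and leaving, is that of the standard tightness examples for greedy policies (Bertsekas & Tsitsiklis, 1996). Here Q-learning produces the misleading values by itself.

There is one state $x$ with a choice, and there are two absorbing states that pay 1 and 0. The action *gamble* pays 0 and leads to each absorbing state with probability $1/2$. The action *wait* pays $\gamma/2-\theta$ and remains at $x$, where $0<\theta\le\gamma/2$. A policy that waits has loss $\theta H$.

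Let $G_t$ and $W_t$ be the entries for gambling and waiting. Then

$$G=\Lambda\Big(\frac\gamma2U+\xi\Big),\qquad W=\Lambda\Big(\frac\gamma2-\theta+\gamma G+\gamma(W-G)_+\Big),$$

where $\xi_t=\pm\gamma U_t/2$ with independent fair signs. Put $D=(\gamma\Lambda^2-\Lambda)\xi$. Since $U-\gamma\Lambda U=\Lambda1$, subtraction gives

$$W-G=\frac\gamma2\Lambda(1-\Lambda1)-\theta\Lambda1+D+\gamma\Lambda(W-G)_+.$$

In particular,

$$W-G\ge D-\theta+\gamma\Lambda(W-G)_+. \tag{9}$$

Expanding the definition of $D$ gives

$$D_t=\sum_{u=1}^t\eta_u\big(\gamma\Pr\{N_{u,t}=1\}-\Pr\{N_{u,t}=0\}\big)\xi_{u-1}, \tag{10}$$

where $N_{u,t}$ is a sum of independent Bernoulli variables with means $\eta_{u+1},\dots,\eta_t$.

Thus $D_t$ is a weighted sum of independent fair signs, and it does not depend on $\theta$. If $\sigma_t>0$ is its standard deviation, then $ED_t^4\le3\sigma_t^4$. The Paley–Zygmund inequality and symmetry give

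$$\Pr\{D_t>\sigma_t/2\}\ge3/32. \tag{11}$$

**Lemma 4.2** *If $\bar s\ge H/4$, there is a choice of $\theta$ for which, with probability at least $3/32$, the greedy policy for $Q_T$ has loss $\min\{H^2\kappa/52,\ \gamma H/2\}$.*

**Proof.** Let $u\in\mathcal I$. Then $\Pr\{N_{u,T}=0\}\ge3/4$, so the coefficient of $\xi_{u-1}$ in $D_T$ has magnitude at least $\eta_u/2$.

The step sizes before time $u$ sum to at least $\bar s-5/4\ge3H/16$. By (8),

$$|\xi_{u-1}|\ge\gamma H(1-e^{-3/16})/2\ge H/13.$$

Hence $\sigma_T\ge H\kappa/26$. Take $\theta=\min\{H\kappa/52,\gamma/2\}$. By (9) and (11), $W_T>G_T$ with probability at least $3/32$, and the greedy policy then waits. □

### 4.3 Derivation of Lower Bounds

**Theorem 4.1** *Let $H\ge20$ and $0<\varepsilon\le1$, and fix $T$ and deterministic step sizes. Suppose that synchronous Q-learning from $Q_0=0$ yields a greedy policy of loss at most $\varepsilon$, with probability greater than $29/32$, on every problem with three states, two actions, and the given discount factor. Then, with $c_0=1/43264$:*

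1. *if the step size is constant, $T\ge c_0H^5/\varepsilon^2$;*
2. *if $\eta_t$ is nonincreasing and $t\eta_t$ is nondecreasing, $T(1+\log T)\ge c_0H^5/\varepsilon^2$;*
3. *for arbitrary step sizes, $T\ge c_0H^4/\varepsilon^2$.*

**Proof.** Lemma 4.1 forces $\bar s\ge H/4$. Since $\gamma H/2>1$, Lemma 4.2 then forces $\kappa\le52\varepsilon/H^2$.

For nonincreasing step sizes, $\kappa^2\ge\eta_T/4$. In case 1 we have $\bar s=T\eta_T$, so $H/4\le4T\kappa^2$. In case 2 we have $\eta_t\le T\eta_T/t$, so $H/4\le4T(1+\log T)\kappa^2$. In case 3, the Cauchy–Schwarz inequality gives $\kappa^2\ge1/(16T)$. Substituting the bound on $\kappa$ proves all three claims. □

Case 2 includes the polynomial step sizes $t^{-\omega}$ with $0<\omega\le1$, and the rescaled linear step sizes $1/(1+\beta t)$ with $\beta>0$. Together, case 1 and Corollary 3.1 determine the worst-case sample requirement of synchronous constant-step Q-learning up to logarithmic factors.

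The residual bound is sharp in the same sense. For constant $\eta$ and $\eta T\ge H/4$, we have $\kappa\ge\sqrt\eta/2$. Lemma 4.2 and Proposition 2.1 then show that, on the second example,

$$\rho(Q_T)\ge\min\{H\sqrt\eta/208,\ \gamma/4\}$$

with probability at least $3/32$. So Theorem 3.1 is tight up to the factor $\sqrt L$ whenever it applies with $\eta\le1/H^2$.

Averaging the iterates is a standard remedy for noise, but it does not improve the exponent.

**Theorem 4.2** *There is an absolute constant $c>0$ with the following property. Let $H\ge40$ and $0<\varepsilon\le1$. Run synchronous Q-learning from $Q_0=0$ with a constant step size, and let $\bar Q$ be the mean of $Q_t$ over $T'<t\le T$, for any fixed $0\le T'<T$. If $T<cH^5/\varepsilon^2$, then on some problem with three states and two actions, the greedy policy for $\bar Q$ has loss greater than $\varepsilon$ with probability at least $c$.*

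**Proof.** By Lemma 4.1 we may assume $\eta T\ge H/4$. We use the second example.

The expected number of integers $j\ge0$ for which $j$ Bernoulli$(\eta)$ trials contain at most one success is $2/\eta$. Since $|\xi_t|\le H/2$, equation (10) therefore gives $\sigma_t\le H\sqrt\eta$ for all $t$.

For $t\ge T/4$, repeat the proof of Lemma 4.2 at time $t$, using $H/16-5/4\ge H/32$. This gives $\sigma_t\ge c_1H\sqrt\eta$ for an absolute constant $c_1>0$. By (11), $E(D_t)_+\ge(3/64)c_1H\sqrt\eta$ at these times.

Applying (9) twice gives

$$W-G\ge D+\gamma\Lambda D_+-2\theta.$$

Let $Y$ be the mean of $D+\gamma\Lambda D_+$ over the averaging window. Then $\|Y\|_2\le2H\sqrt\eta$.

At least half of the window satisfies $t\ge T/2$. At such times, $\Lambda$ puts weight at least $1-e^{-(H/16-1)}\ge1/2$ on indices that are at least $T/4$. Since $ED_t=0$, it follows that $EY\ge4c_2H\sqrt\eta$ for an absolute constant $c_2>0$. By the Cauchy–Schwarz inequality,

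$$\Pr\{Y>EY/2\}\ge\frac{(EY)^2}{4EY^2}\ge c_2^2.$$

Take $\theta=\min\{c_2H\sqrt\eta,\gamma/2\}$, so that $2\theta\le EY/2$. With probability at least $c_2^2$, the averaged entry for waiting exceeds that for gambling. The loss is then $\min\{c_2H^2\sqrt\eta,\gamma H/2\}$. Since $\eta\ge H/(4T)$, this exceeds $\varepsilon$ whenever $T<c_2^2H^5/(4\varepsilon^2)$. □

## 5 Discussion

The results support the view of Williams and Baird that the Bellman residual is the right link between training and control. With $\eta$ near $H/T$, the worst-case distance of synchronous Q-learning from $Q^*$ is of order $H^2/\sqrt T$ (Li et al., 2024), while its residual is of order $H^{3/2}/\sqrt T$, both up to logarithms. Passing through the residual gives the correct worst-case loss, $H^{5/2}/\sqrt T$. Passing through the distance gives a bound that is too large by a factor $\sqrt H$.

The proofs also show where the two errors come from. Maximizing over noisy entries biases the table upward (Thrun & Schwartz, 1993), and this bias can accumulate along long paths. But the expected table nearly satisfies the Bellman equation, so the accumulated bias has little effect on the residual. The harm to the policy in our example comes from fluctuation. The entry for waiting remembers a favorable estimate of the gamble after that estimate has fallen, and a stationary policy then repeats the resulting small mistake forever.

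Several questions remain. For arbitrary deterministic step sizes, our results place the best synchronous requirement between $H^4/\varepsilon^2$ and $\widetilde O(H^5/\varepsilon^2)$. Step sizes that fall rapidly at the end of training escape case 2 of Theorem 4.1, and we do not know whether they can reach the lower order. Our lower bounds concern synchronous sampling, so we do not claim that the dependence on $t_{\rm mix}$ and $\nu_{\min}$ in Corollary 3.2 is optimal. The upper bounds require a behavior policy that does not depend on the table. Finally, they use the fact that a tabular backup is monotone, convex, and nonexpansive in the maximum norm, which general function approximators do not preserve.
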